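# Regularisations of convex functions and slope sets of finite codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper convex lower semicontinuous function on a real Banach space $E$, and let $C\subset E^*$ be convex and weak\*-compact, with interior meeting $\operatorname{dom}f^*$. Simons proved that the episum of $f$ with the support functional of $C$ is the slicewise supremum of the subtangents to $f$ with slopes interior to $C$. We show that the slopes can also be made to satisfy finitely many exact linear equations, which need only be norm-continuous. Thus $C$ may be any norm-closed convex set with nonempty interior in a closed affine subspace of finite codimension, provided that $C$ and $\operatorname{dom}f^*$ satisfy the Attouch–Brezis condition. In this generality the episum is formed in $E^{**}$, and the supremum is tested against weak\*-upper semicontinuous concave functions. No assumption is made on $E$. If $E$ has a countable boundary, for instance if $E=c_0$, no other closed convex set works for all such $f$. We also show that, under Simons's hypotheses, slopes on the boundary of $C$ suffice at every point where the regularisation is strictly less than $f$. As a further consequence, the Bishop–Phelps theorem holds inside every norm-closed affine subspace of finite codimension in $E^*$.

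## 1. Introduction

Throughout, $E$ is a nonzero real Banach space, regarded as a subspace of $E^{**}$, and $f:E\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. Topological terms refer to the norm unless the weak\* topology is named. We write $f^*$ for the conjugate of $f$, $f^{**}$ for the conjugate of $f^*$ on the whole of $E^{**}$, and $I_A$ for the indicator function of a set $A$. The *subdifferential* of $f$ is
$$\partial f:=\{(z,z^*)\in E\times E^*: f(z)+f^*(z^*)=\langle z,z^*\rangle\}.$$
Each $(z,z^*)\in\partial f$ determines the *subtangent* $\sigma f(z,z^*):=z^*-f^*(z^*)$, with *slope* $z^*$. We regard it as an affine function on $E$ or on $E^{**}$. The *episum* of two functions on the same space is $(h\underset{e}{+}k)(x):=\inf_y[h(y)+k(x-y)]$.

The letter $C$ always denotes a nonempty closed convex subset of $E^*$, and
$$U(x^{**}):=\sup\langle C,x^{**}\rangle\qquad(x^{**}\in E^{**}).$$
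The episum $f\underset{e}{+}U$ is formed in $E$, and $f^{**}\underset{e}{+}U$ is formed in $E^{**}$. When $C$ is a ball centred at the origin, the first of these is the usual Lipschitz regularisation of $f$. Simons [16, Theorem 12(c)] proved that if $C$ is weak\*-compact and $\operatorname{dom}f^*\cap\operatorname{int}C\ne\emptyset$, then
$$f\underset{e}{+}U=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f,\ z^*\in\operatorname{int}C\}\quad\text{slicewise and graphwise.}\tag{0.1}$$
These two strong senses of supremum are recalled in Section 2.

The interior in (0.1) leaves room for error. The Brøndsted–Rockafellar theorem [6] produces a slope near a given functional, and an open set tolerates the perturbation. We ask whether the slopes can be confined to a set with *empty* interior. The natural replacement for Simons's hypothesis is the condition of Attouch and Brezis [1]:
$$\bigcup_{\lambda>0}\lambda(\operatorname{dom}f^*-C)\ \text{ is a closed linear subspace of }E^*.\tag{0.2}$$
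The first example shows that (0.2) is not enough by itself.

**Example 1.** Let $E:=c_0$ and let $f$ be the indicator function of the unit ball. Then $f^*$ is the norm of $\ell^1$, so (0.2) holds for every $C$. The slopes of the subtangents are the finitely supported sequences. None of them belongs to the weak\*-compact set
$$C:=\{x^*:\|x^*\|\le2,\ x^*_{2k}=2^{-k}\text{ for all }k\ge1\}.$$

The second example shows that the bidual has to be used when $C$ is not weak\*-closed.

**Example 2.** With the same $E$ and $f$, let $C:=\{x^*:\sum_kx_k^*=1\}$. Then $U(t,t,\dots)=t$, and $U=\infty$ at all other points of $\ell^\infty$. Hence $(f\underset{e}{+}U)(0)=0$, while $(f^{**}\underset{e}{+}U)(0)=-1$. The largest value at $0$ of a subtangent with slope in $C$ is $-1$.

Our main result, Theorem 9, is the following. Suppose that $C$ lies in a closed affine subspace of finite codimension, that its interior $\operatorname{ri}C$ relative to that subspace is nonempty, and that (0.2) holds. Then
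$$f^{**}\underset{e}{+}U=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f,\ z^*\in\operatorname{ri}C\}\quad\text{weak}^*\text{-graphwise on }E^{**}.\tag{0.3}$$
For weak\*-compact $C$, the corresponding formula holds slicewise and graphwise on $E$, and codimension zero gives (0.1). Theorem 13 shows that in $c_0$, and in any space with a countable boundary, the assumption on $C$ is necessary for a subtangent representation valid for all $f$ satisfying (0.2).

The slicewise representation of $f$ itself is due to Beer [2]. The approximation of a point of $\operatorname{dom}f^*$ by slopes, with control of $f^*$ but with no equations, follows from Borwein's form [4] of the Brøndsted–Rockafellar theorem; see [19, Section 3.1]. A one-sided Bishop–Phelps theorem appears in [8]. Finitely many *weak\*-continuous* equations can be removed by factoring out a finite-dimensional subspace of $E$, and we regard that case as routine. The difficulty lies in equations given by elements of $E^{**}\setminus E$. Density alone does not deal with them, because the set of slopes can be far from convex: the norm-attaining functionals need not even contain a two-dimensional subspace [14].

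Our method is topological. The closest earlier work known to us concerns parametric variational principles and the connectedness of sets of support points and functionals [9, 10, 12, 18]. Veselý [18] proved that the range of $\partial f$ is pathwise connected and locally pathwise connected when $E$ has an equivalent Fréchet smooth norm. De Bernardi [9] obtained higher connectedness properties, which for support functionals and for the range of $\partial f$ also require additional conditions. In Fréchet smooth spaces our topological step could presumably be based on those methods. The results of Section 5 require no assumption on $E$.

## 2. Graphwise and slicewise suprema

The following terminology is from [16]. A *test function* on a Banach space $F$ will mean a proper concave function $b:F\to\mathbb R\cup\{-\infty\}$ that is bounded above and has bounded domain. (Such functions are called "boxed above" in [16].) Let $g:F\to\mathbb R\cup\{\infty\}$, and let $\{s_\omega\}$ be a family of minorants of $g$.

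We have $g=\sup_\omega s_\omega$ *graphwise* if, for every test function $b$ with $\inf_F[g-b]>0$, some $s_\omega$ satisfies $\inf_F[s_\omega-b]>0$. The supremum is *slicewise* if every test function whose hypograph is at positive distance from the epigraph of $g$ has its hypograph at positive distance from the epigraph of some $s_\omega$. The two notions coincide when $g$ and all the $s_\omega$ are real-valued and Lipschitz [16, Lemma 3].

When $F=E^{**}$, we call the supremum *weak\*-graphwise* if the graphwise condition holds for all weak\*-upper semicontinuous test functions. Test functions with one-point domain show that each of these suprema is also a pointwise supremum.

For a test function $b$ on $E$ or $E^{**}$, and $x^*\in E^*$, put
$$\kappa_b(x^*):=\sup[b-x^*],\qquad m_b(x^*):=-f^*(x^*)-\kappa_b(x^*).$$
The function $\kappa_b$ is real-valued, convex and Lipschitz, with constant $\ell_b:=\sup\|\operatorname{dom}b\|$. So $m_b$ is concave, and it is finite exactly on $\operatorname{dom}f^*$. For $(z,z^*)\in\partial f$ we have $m_b(z^*)=\inf[\sigma f(z,z^*)-b]$. Moreover, for $x^*\in\operatorname{dom}f^*$,
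$$\|z^*-x^*\|\le\varepsilon\ \text{ and }\ f^*(z^*)\le f^*(x^*)+\varepsilon\quad\Longrightarrow\quad m_b(z^*)\ge m_b(x^*)-(1+\ell_b)\varepsilon.\tag{2.1}$$

We use two standard duality theorems on a Banach space $F$.

* *Fenchel duality* [15]. If $g$ is proper and convex, and $k$ is real-valued, convex and continuous, then $\inf_F[g+k]=\sup_{u^*\in F^*}[-g^*(u^*)-k^*(-u^*)]$.
* *The Attouch–Brezis theorem* [1]. If $g$ and $k$ are proper, convex and lower semicontinuous, and $\bigcup_{\lambda>0}\lambda(\operatorname{dom}g-\operatorname{dom}k)$ is a closed subspace, then $(g+k)^*=g^*\underset{e}{+}k^*$.

**Lemma 3.** (a) *If (0.2) holds, then $f^{**}\underset{e}{+}U=(f^*+I_C)^*$. For every weak\*-upper semicontinuous test function $b$ on $E^{**}$,*
$$\inf_{E^{**}}\big[(f^{**}\underset{e}{+}U)-b\big]=\sup_Cm_b.$$

(b) *If $C$ is weak\*-compact and meets $\operatorname{dom}f^*$, then $f\underset{e}{+}U$ is real-valued, convex and Lipschitz, with conjugate $f^*+I_C$. For every test function $b$ on $E$,*
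$$\inf_E\big[(f\underset{e}{+}U)-b\big]=\sup_Cm_b.$$

*In both cases, every subtangent with slope in $C$ is a minorant of the episum.*

*Proof:* (a) The first assertion is the Attouch–Brezis theorem in $E^*$. Since $-b$ is proper, convex and weak\*-lower semicontinuous, the Fenchel–Moreau theorem gives $\kappa_b^*(-x^{**})=-b(x^{**})$. Now apply Fenchel duality in $E^*$ with $g:=f^*+I_C$ and $k:=\kappa_b$.

(b) If $x^*\in C\cap\operatorname{dom}f^*$, then $f\underset{e}{+}U\ge x^*-f^*(x^*)$. As $U$ is Lipschitz, the episum is real-valued and Lipschitz. As $C$ is weak\*-closed, the conjugate of $U|_E$ is $I_C$, so the conjugate of the episum is $f^*+I_C$. Now apply Fenchel duality in $E$ with $g:=-b$ and $k:=f\underset{e}{+}U$.

The final assertion follows from the Fenchel–Young inequality. ∎

## 3. Bodies of finite codimension

We call $C$ a *body of finite codimension* if it is contained in a closed affine subspace $M$ of finite codimension and its interior $\operatorname{ri}C$ relative to $M$ is nonempty. Then $M$ is the affine hull of $C$, and $M=Q^{-1}(a)$ for some continuous linear map $Q:E^*\to\mathbb R^n$ and some $a\in\mathbb R^n$. We allow $n=0$. The coordinates of $Q$ are arbitrary elements of $E^{**}$, so $M$ may be weak\*-dense, as in Example 2. For convex subsets of $\mathbb R^n$, "ri" has its usual meaning.

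**Lemma 4.** *Let $C$, $Q$ and $a$ be as above. Then (0.2) holds if and only if*
$$\operatorname{dom}f^*\cap\operatorname{ri}C\ne\emptyset\quad\text{and}\quad a\in\operatorname{ri}Q(\operatorname{dom}f^*).$$

*Proof:* Let $P$ denote the cone in (0.2).

($\Longrightarrow$) The set $Q(P)=\bigcup_{\lambda>0}\lambda(Q(\operatorname{dom}f^*)-a)$ is a subspace, so $a\in\operatorname{ri}Q(\operatorname{dom}f^*)$. Since $0\in P$, there exists $c_0\in\operatorname{dom}f^*\cap C$. Take $c_1\in\operatorname{ri}C$. Then $c_0-c_1\in P$, and hence $c_1-c_0\in P$. So $t(c_1-c_0)=d-c$ for some $t>0$, $d\in\operatorname{dom}f^*$ and $c\in C$. Therefore
$$\frac{d+tc_0}{1+t}=\frac{c+tc_1}{1+t}\in\operatorname{dom}f^*\cap\operatorname{ri}C.$$

($\Longleftarrow$) Let $L$ be the span of $Q(\operatorname{dom}f^*)-a$. Clearly $P\subset Q^{-1}(L)$. Take $c_0\in\operatorname{dom}f^*\cap\operatorname{ri}C$ and $x^*\in Q^{-1}(L)$. There are $t>0$ and $d\in\operatorname{dom}f^*$ with $Qd=a+tQx^*$. For small $\theta>0$ we have $c_0+\theta(d-c_0)\in\operatorname{dom}f^*$ and $c_0+\theta(d-c_0-tx^*)\in C$. Subtracting gives $x^*\in P$. Thus $P=Q^{-1}(L)$, which is a closed subspace. ∎

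In particular, when $\operatorname{int}C\ne\emptyset$, condition (0.2) is exactly Simons's hypothesis.

## 4. Regularisation with exact constraints on the slopes

The central step is Theorem 7. It approximates a point $x^*\in\operatorname{dom}f^*$ by a slope $z^*$, with control of $f^*(z^*)$, and with $Qz^*=Qx^*$ exactly, provided that $Qx^*\in\operatorname{ri}Q(\operatorname{dom}f^*)$. We surround $x^*$ by a small finite-dimensional family in $\operatorname{dom}f^*$, move the whole family continuously onto slopes, and apply Brouwer's fixed point theorem.

The continuous family is supplied by Lemmas 5 and 6, which are auxiliary and are assembled from known devices. The function $r$ used there comes from Simons's theory of quasidensity [17]. The successive approximation is of the kind used by Marques Alves and Svaiter [13]. The passage to a continuous choice is Browder's partition of unity argument [7].

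Theorem 9 is given in a dual form and a separation form. Corollary 10 and Theorem 11 keep the hypotheses of (0.1) and reduce the family of subtangents that is needed. Corollary 12 is the application to support functionals.

## 5. Results

Fix $\lambda>0$. For $w=(x,x^*)\in E\times E^*$, write
$$|w|:=\big(\lambda\|x\|^2+\lambda^{-1}\|x^*\|^2\big)^{1/2},\qquad r(w):=\tfrac12|w|^2+\langle x,x^*\rangle,$$
$$\gamma(w):=f(x)+f^*(x^*)-\langle x,x^*\rangle.$$
Both $r$ and $\gamma$ are nonnegative. The function $\gamma$ is lower semicontinuous, and its zero set is $\partial f$. The Cauchy–Schwarz inequality gives
$$r(u+v)\le r(u)+2|u||v|+|v|^2.\tag{4.1}$$
If $w=(x,x^*)$ and $p=(y,y^*)$ belong to $\operatorname{dom}f\times\operatorname{dom}f^*$, then expanding both sides gives
$$\tfrac12|w-p|^2+\gamma(x,y^*)+\gamma(y,x^*)=\gamma(p)+\gamma(w)+r(w-p).\tag{4.2}$$

**Lemma 5.** *Let $X$ be a compact metric space, $p:X\to E\times E^*$ be continuous and $\varepsilon>0$. Then there is a continuous map $w:X\to E\times E^*$ such that*
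$$\gamma(w(t))+r(w(t)-p(t))<\varepsilon\qquad(t\in X).$$

*Proof:* Fix $p=(y,y^*)$, and put $k(x):=\frac\lambda2\|x-y\|^2-\langle x,y^*\rangle$. Then
$$k^*(-x^*)=\tfrac1{2\lambda}\|x^*-y^*\|^2+\langle y,y^*-x^*\rangle.$$
Consequently, for $w=(x,x^*)$,
$$\Psi_p(w):=\gamma(w)+r(w-p)=[f(x)+k(x)]+[f^*(x^*)+k^*(-x^*)].$$
Thus $\Psi_p$ is convex. Since $f$ has a continuous affine minorant, $\inf_E[f+k]$ is finite, and Fenchel duality gives $\inf\Psi_p=0$.

For each fixed $w$, the set $\{t\in X:\Psi_{p(t)}(w)<\varepsilon\}$ is open, and we have just shown that these sets cover $X$. Choose a finite subcover, corresponding to points $v_1,\dots,v_N$, and a subordinate partition of unity $\varphi_1,\dots,\varphi_N$. By convexity, $w(t):=\sum_i\varphi_i(t)v_i$ has the required property. ∎

**Lemma 6.** *Let $X$ be a compact metric space, $s:X\to E^*$ be continuous with $\sup_Xf^*\circ s<\infty$, and $\eta>0$. Then there is a continuous map $t\mapsto(z(t),z^*(t))$ from $X$ into $\partial f$ such that*
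$$\|z^*(t)-s(t)\|\le\eta\quad\text{and}\quad f^*(z^*(t))\le f^*(s(t))+\eta\qquad(t\in X).$$

*Proof:* Fix $y\in\operatorname{dom}f$ and put $w_0(t):=(y,s(t))$. Choose $R>1$ with $2\gamma(w_0(t))+2\le R^2$ for all $t$. Then choose $\lambda>0$ and $\delta\in(0,1)$ so that
$$\sqrt\lambda\,R(1+\|y\|)\le\eta/2,\qquad 9R\delta\le\min\{1,\eta/2\}.$$
We use this $\lambda$ in the definitions of $|\cdot|$ and $r$, and suppress $t$ from the notation. Repeated application of Lemma 5 gives continuous maps $w_1,w_2,\dots$ with
$$\gamma(w_j)+r(w_j-w_{j-1})<\tfrac12\,4^{-j}\delta^2\qquad(j\ge1).\tag{6.1}$$
By (4.2), $|w_1-w_0|\le R$ and, for $j\ge1$,
$$|w_{j+1}-w_j|^2\le(4^{-j}+4^{-j-1})\delta^2\le(2^{1-j}\delta)^2.$$
So the $w_j$ converge uniformly to a continuous map $w=(z,z^*)$, and $|w-w_1|\le2\delta$. Since $\gamma$ is lower semicontinuous, (6.1) shows that $w$ takes its values in $\partial f$.

From (4.1) and (6.1),
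$$r(w-w_0)\le\delta^2/8+4R\delta+4\delta^2\le9R\delta.$$
Applying (4.2) to $w$ and $w_0$, we obtain
$$\tfrac12|w-w_0|^2+\gamma(y,z^*)\le\gamma(y,s)+\min\{1,\eta/2\}.\tag{6.2}$$
It follows that $|w-w_0|\le R$, and so
$$\|z^*-s\|\le\sqrt\lambda\,R\le\frac{\eta}{2(1+\|y\|)}.$$
Finally, (6.2) also gives
$$f^*(z^*)\le f^*(s)+\langle y,z^*-s\rangle+\eta/2\le f^*(s)+\eta.\qquad∎$$

**Theorem 7.** *Let $Q:E^*\to\mathbb R^n$ be linear and norm-continuous. Let $x^*\in\operatorname{dom}f^*$ satisfy $Qx^*\in\operatorname{ri}Q(\operatorname{dom}f^*)$, and let $\varepsilon>0$. Then there exists $(z,z^*)\in\partial f$ such that*
$$Qz^*=Qx^*,\qquad\|z^*-x^*\|<\varepsilon,\qquad f^*(z^*)<f^*(x^*)+\varepsilon.$$

*Proof:* Let $L$ be the span of $Q(\operatorname{dom}f^*)-Qx^*$, and put
$$A:=\{y^*\in E^*:\|y^*-x^*\|<\varepsilon/2,\ f^*(y^*)<f^*(x^*)+\varepsilon/2\}.$$
The set $A$ is convex, and it contains an initial piece of every segment from $x^*$ to a point of $\operatorname{dom}f^*$. Hence $Q(A)-Qx^*$ is a convex absorbing subset of $L$. We can therefore find a basis $e_1,\dots,e_m$ of $L$ and points $u_i^*,v_i^*\in A$ with
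$$Qu_i^*=Qx^*+e_i,\qquad Qv_i^*=Qx^*-e_i.$$
Let $X:=\{\sum_it_ie_i:\sum_i|t_i|\le1\}$. This is a compact convex neighbourhood of $0$ in $L$; if $m=0$, it is $\{0\}$. For $t=\sum_it_ie_i\in X$, define
$$s(t):=x^*+\sum_i\max\{t_i,0\}(u_i^*-x^*)+\sum_i\max\{-t_i,0\}(v_i^*-x^*).$$
Then $s$ maps $X$ continuously into $A$, and
$$Qs(t)=Qx^*+t\qquad(t\in X).\tag{7.1}$$

Choose $\eta\in(0,\varepsilon/2]$ so small that $X$ contains every element of $L$ of norm at most $\|Q\|\eta$. Let $(z(t),z^*(t))$ be given by Lemma 6. Both $s(t)$ and $z^*(t)$ belong to $\operatorname{dom}f^*$, so $Q(s(t)-z^*(t))\in L$. By the choice of $\eta$, the continuous map
$$t\longmapsto Q(s(t)-z^*(t))$$
sends $X$ into itself. Brouwer's theorem gives a fixed point $t$, and (7.1) then shows that $Qz^*(t)=Qx^*$. The other two conclusions follow from Lemma 6, since $s(t)\in A$ and $\eta\le\varepsilon/2$. ∎

**Remark 8.** The equations may also be nonlinear. Let $\Phi:E^*\to\mathbb R^n$ be continuous, and Fréchet differentiable at $x^*\in\operatorname{dom}f^*$ with derivative $Q$. Suppose that $Qx^*\in\operatorname{int}Q(\operatorname{dom}f^*)$. Then Theorem 7 holds with $\Phi(z^*)=\Phi(x^*)$ in place of $Qz^*=Qx^*$.

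To see this, take $X$ and $s$ as in the proof, where now $L=\mathbb R^n$. Choose $\rho>0$ so that $X$ contains the closed ball of radius $2\rho$ about $0$. For sufficiently small $\theta\in(0,1]$, the map $s_\theta:=x^*+\theta(s-x^*)$ from $X$ into $A$ satisfies
$$\|\Phi(s_\theta(t))-\Phi(x^*)-\theta t\|\le\theta\rho\qquad(t\in X).$$
As $s_\theta(X)$ is compact, Lemma 6 applied to $s_\theta$ with a sufficiently small $\eta\le\varepsilon/2$ gives $\|\Phi(z^*(t))-\Phi(s_\theta(t))\|\le\theta\rho$ for all $t$. Then $t\mapsto t-\theta^{-1}[\Phi(z^*(t))-\Phi(x^*)]$ maps $X$ continuously into itself, and any fixed point gives the required pair.

**Theorem 9 (Dual form).** *Let $C$ be a body of finite codimension satisfying (0.2), and let $b$ be a test function on $E$ or $E^{**}$. Then*
$$\sup_Cm_b=\sup\{m_b(z^*):(z,z^*)\in\partial f,\ z^*\in\operatorname{ri}C\}.$$

*Proof:* Only the inequality "$\le$" requires proof. Let $\nu\in\mathbb R$ with $\nu<\sup_Cm_b$, and choose $x_1^*\in C$ with $m_b(x_1^*)>\nu$. Let $Q$ and $a$ be as in Section 3. By Lemma 4, $a\in\operatorname{ri}Q(\operatorname{dom}f^*)$ and there exists $x_0^*\in\operatorname{dom}f^*\cap\operatorname{ri}C$.

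Since $m_b$ is concave and $m_b(x_0^*)$ is finite, for small $\theta>0$ the point $x^*:=(1-\theta)x_1^*+\theta x_0^*$ satisfies
$$x^*\in\operatorname{ri}C,\qquad m_b(x^*)>\nu.$$
In particular, $x^*\in\operatorname{dom}f^*$ and $Qx^*=a$. Apply Theorem 7 to $x^*$. The resulting slope $z^*$ lies in $Q^{-1}(a)$, which is the affine hull of $C$. If $\varepsilon$ is small enough, then $z^*\in\operatorname{ri}C$, and $m_b(z^*)>\nu$ by (2.1). ∎

**Theorem 9 (Separation form).** *Let $C$ be a body of finite codimension satisfying (0.2).*

(a) *On $E^{**}$,*
$$f^{**}\underset{e}{+}U=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f,\ z^*\in\operatorname{ri}C\}\quad\text{weak}^*\text{-graphwise.}$$

(b) *If $C$ is also weak\*-compact, then on $E$,*
$$f\underset{e}{+}U=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f,\ z^*\in\operatorname{ri}C\}\quad\text{slicewise and graphwise.}$$

*Proof:* By Lemma 3, the subtangents in question are minorants of the episum. Let $b$ be a test function, weak\*-upper semicontinuous in case (a), such that the difference between the episum and $b$ has positive infimum. Lemma 3 gives $\sup_Cm_b>0$. The dual form now provides $(z,z^*)\in\partial f$ with $z^*\in\operatorname{ri}C$ and
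$$\inf[\sigma f(z,z^*)-b]=m_b(z^*)>0.$$
This proves (a) and the graphwise assertion in (b). The slicewise assertion follows because the episum and the subtangents in (b) are Lipschitz. ∎

The next two results have the same hypotheses on $f$ and $C$ as (0.1).

**Corollary 10.** *Let $C$ be weak\*-compact, with $\operatorname{dom}f^*\cap\operatorname{int}C\ne\emptyset$. Let $Q:E^*\to\mathbb R^n$ be linear and norm-continuous, and let $D$ be any dense subset of $Q(\operatorname{dom}f^*)$. Then*
$$f\underset{e}{+}U=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f,\ z^*\in\operatorname{int}C,\ Qz^*\in D\}\quad\text{slicewise and graphwise.}$$

*Proof:* Let $b$ be a test function on $E$ with $\inf_E[(f\underset{e}{+}U)-b]>0$. By Lemma 3 and the dual form of Theorem 9, the convex set
$$O:=\{x^*\in\operatorname{int}C:m_b(x^*)>0\}\subset\operatorname{dom}f^*$$
is nonempty. It contains an initial piece of every segment from one of its points to a point of $\operatorname{dom}f^*$. Thus $Q(O)$ and $Q(\operatorname{dom}f^*)$ have the same affine hull. Consequently, $\operatorname{ri}Q(O)$ meets $D$ and is contained in $\operatorname{ri}Q(\operatorname{dom}f^*)$.

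Choose $x^*\in O$ with $Qx^*\in D\cap\operatorname{ri}Q(O)$. Theorem 7, with small $\varepsilon$, and (2.1) give $(z,z^*)\in\partial f$ such that $z^*\in O$ and $Qz^*=Qx^*\in D$. This proves the graphwise assertion, and the slicewise one follows as before. ∎

For example, let $E$ be the space of continuous functions on $[0,1]$, and suppose that $\operatorname{dom}f^*$ has nonempty interior. Then the measures $z^*$ in (0.1) can be required to take rational values on finitely many prescribed disjoint Borel sets.

**Theorem 11.** *Let $C$ be weak\*-compact, with $\operatorname{dom}f^*\cap\operatorname{int}C\ne\emptyset$. If $x\in E$ and $(f\underset{e}{+}U)(x)<f(x)$, then*
$$(f\underset{e}{+}U)(x)=\sup\{\sigma f(z,z^*)(x):(z,z^*)\in\partial f,\ z^*\in C\setminus\operatorname{int}C\}.$$
*In particular, suppose that $\operatorname{dom}f^*$ contains a point of norm less than $n$. Then, wherever $f\underset{e}{+}n\|\cdot\|$ is less than $f$, it is the pointwise supremum of the subtangents whose slopes have norm exactly $n$.*

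*Proof:* Write $m(x^*):=\langle x,x^*\rangle-f^*(x^*)$ and $\pi:=(f\underset{e}{+}U)(x)$. By Lemma 3(b), $\pi=\sup_Cm$, which gives the inequality "$\ge$".

Let $\nu<\pi$. By Theorem 9, there exists $x_0^*\in\operatorname{int}C$ with $m(x_0^*)>\nu$. Since $\sup_{E^*}m=f(x)>\pi$, there exists $x_1^*$ with $m(x_1^*)>\pi$, and necessarily $x_1^*\notin C$. On the segment $s(t):=(1-t)x_0^*+tx_1^*$, $0\le t\le1$, the function $f^*$ is bounded above and
$$m(s(t))\ge\min\{m(x_0^*),m(x_1^*)\}>\nu.$$
Lemma 6, with small $\eta$, gives a path $(z(t),z^*(t))$ in $\partial f$ such that $z^*(0)\in\operatorname{int}C$, $z^*(1)\notin C$ and $m(z^*(t))>\nu$ for all $t$. By connectedness, $z^*(t)\in C\setminus\operatorname{int}C$ for some $t$. For that $t$ we have $\sigma f(z(t),z^*(t))(x)=m(z^*(t))>\nu$. ∎

The case $M=E^*$ of the next corollary is the Bishop–Phelps theorem [3].

**Corollary 12.** *Let $K$ be a nonempty bounded closed convex subset of $E$, and let $M$ be a norm-closed affine subspace of finite codimension in $E^*$. Then the elements of $M$ that attain their supremum on $K$ are norm-dense in $M$.*

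*Proof:* Write $M=Q^{-1}(a)$ and put $f:=I_K$. Then $\operatorname{dom}f^*=E^*$, so Theorem 7 applies to every $x^*\in M$. If $(z,z^*)\in\partial f$, then $z^*$ attains its supremum on $K$ at $z$. ∎

## 6. More on the admissible sets of slopes

We now show that the class of sets in Theorem 9 cannot be enlarged without restricting $E$. We say that $E$ *has a countable boundary* if, for some equivalent norm, there is a sequence $(u_k^*)$ in the dual unit ball such that every $x\in E$ satisfies $\|x\|=\langle x,u_k^*\rangle$ for some $k$. Examples are $c_0$, its closed subspaces, and the spaces of continuous functions on countable compact sets.

The weighting of the boundary in the following proof is a device from Fonf's work on polyhedral spaces [11]. The last step is a version of the description of compactly epi-Lipschitzian convex sets in [5]. We give the details of both.

**Theorem 13.** *Suppose that $E$ has a countable boundary. For a nonempty closed convex set $C\subset E^*$, the following are equivalent.*

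(a) *$C$ is a body of finite codimension.*

(b) *For every proper convex lower semicontinuous $f$ satisfying (0.2),*
$$f^{**}\underset{e}{+}U=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f,\ z^*\in C\}\quad\text{weak}^*\text{-graphwise.}$$

(c) *Every continuous convex $f:E\to\mathbb R$ with $\operatorname{dom}f^*=E^*$ has at least one subtangent with slope in $C$.*

*Proof:* ((a)$\Longrightarrow$(b)) This follows from Theorem 9(a) and the last assertion of Lemma 3.

((b)$\Longrightarrow$(c)) Such an $f$ satisfies (0.2). By Lemma 3(a), $f^{**}\underset{e}{+}U>-\infty$, so the family in (b) is nonempty.

((c)$\Longrightarrow$(a)) Use the norm and the sequence $(u_k^*)$ from the definition of a countable boundary. Put
$$N(x):=\sup_{k\ge1}(1+1/k)\langle x,u_k^*\rangle,\qquad f_0:=\tfrac12N^2.$$
Then $N$ is sublinear and $\|\cdot\|\le N\le2\|\cdot\|$. So $f_0$ is convex and continuous, $\operatorname{dom}f_0^*=E^*$, and the only subgradient of $f_0$ at $0$ is $0$.

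If $x\ne0$, the boundary property gives $N(x)>\|x\|$. Hence there exists $j$ such that $N(y)>(1+1/j)\|y\|$ for all $y$ near $x$. For these $y$, the supremum defining $N(y)$ can be restricted to $k<j$. Every subgradient of $f_0$ at $x$ therefore vanishes on $\bigcap_{k<j}\ker u_k^*$, and so lies in the span of $u_1^*,\dots,u_{j-1}^*$. Thus all the slopes of $f_0$ belong to $S:=\operatorname{span}\{u_k^*:k\ge1\}$.

Applying (c) to $f_0+y^*$ for each $y^*\in E^*$, we find that $E^*=C+S$. The space $S$ is a countable union of finite-dimensional compact sets. By Baire's theorem, there is a compact set $K$, contained in a finite-dimensional subspace $F$, such that the closed set $C+K$ has nonempty interior.

After a translation, we may suppose that $0\in C$. Let $V:=\operatorname{span}C$, and write $F=F_1\oplus F_0$ with $F_1:=F\cap V$. Choose bounded sets $K_i\subset F_i$ with $K\subset K_1+K_0$. There is a polytope in $C$, containing $0$, whose span contains $F_1$. This polytope has nonempty interior in its span, so $K_1\subset v+\mu C$ for some $v\in V$ and $\mu>0$. Hence
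$$C+K\subset v+(1+\mu)C+K_0.$$
It follows that $C+H$ has nonempty interior, where $H:=(1+\mu)^{-1}K_0$. So there are $c\in C$, $h\in H$ and a ball $B$ about $0$ such that
$$B\subset(C-c)+(H-h).\tag{13.1}$$

Since $V\cap F_0=\{0\}$, (13.1) gives the algebraic direct sum $E^*=V\oplus F_0$. It also shows that the projection onto $F_0$ along $V$ maps $B$ into the bounded set $H-h$. This projection is therefore continuous, and $V$ is closed and of finite codimension. Finally, (13.1) implies that $B\cap V\subset C-c$. Thus $c$ is an interior point of $C$ relative to $V$, which proves (a). ∎

**Remark 14.** The hypotheses of Theorem 9 on $f$ and on the test functions cannot simply be omitted.

First, (0.2) cannot be weakened to $\operatorname{dom}f^*\cap\operatorname{ri}C\ne\emptyset$. This is shown by $E:=\mathbb R$, $f(x):=e^x$ and $C:=\{0\}$, an example from [16, Remark 10].

Second, take $f:=I_{\{0\}}$ and let $C$ be the unit ball of $E^*$. Then (0.3) represents the norm of $E^{**}$ as the supremum of the elements of $\operatorname{int}C$. By [16, Theorem 17], this supremum is graphwise for *all* test functions on $E^{**}$ only if the norm and weak\* closures of $\operatorname{int}C$ in $E^{***}$ agree. That happens only when $E$ is reflexive.

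**Remark 15.** Theorem 13 needs some restriction on $E$. If $E$ is reflexive, then (c) holds for every nonempty $C$, including a single point. We do not know a description, valid in every Banach space, of the closed convex sets satisfying (b). Theorem 9 shows that they always include the bodies of finite codimension, and Theorem 13 shows that there may be no others.
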